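# A Staircase Law for Private Aggregation in Hierarchical Networks with Colluding Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning, clients reach the federator through base stations and relays, some of which may collude. Egger, Hofmeister, Wachter-Zeh and Bitar bounded the communication of each hop separately and left open how the levels should be balanced. We show that the levels conflict, and we determine the asymptotic trade-off in large, sparsely wired networks without a trusted dealer. Each client reaches $b$ base stations, which an expander connects to $b$ out of many relays, and all such wirings occur. Up to $\beta b$ base stations and $\delta b$ relays collude with clients and the federator. If a relay may send a fraction $b^{-\gamma}$ of a gradient, where $\frac1{s+1}<\gamma<\frac1s$, then the optimal upload per client tends to
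$$\frac{1}{(1-\beta)(1-\delta^s)}$$
gradients. The converse covers nonlinear schemes and unlimited traffic between base stations and relays. Any one client can be served with upload close to $1/(1-\beta)$ and relay load $b^{-1+o(1)}$. Hence private aggregation can cost arbitrarily more than serving the worst client.

## I. Introduction

Private aggregation lets a federator learn the sum of the clients' gradients and nothing else [1]. In a wireless system, the gradients first pass through base stations and then through relays. Egger et al. [2] studied information-theoretic privacy when nodes on both levels are curious. Their lower bound treats the hops separately and charges each upper hop for the worst-connected client only.

Without privacy, this worst-client principle is correct: a sum can be computed at the smallest min-cut of any single source [3]. Whether it survives collusion, even approximately, decides whether the levels of a hierarchy can be designed independently.

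The difficulty is the following. A base station can protect a share from curious relays by splitting it into random summands, at no cost to the wireless uplink. However, each relay compresses the traffic of many base stations into one short message, and the randomness must still cancel afterwards. The relays that receive the summands must therefore have compatible codes. Short messages leave room for few such compatibilities.

We quantify this effect. If a relay sends a fraction $\alpha$ of a gradient, shares can be usefully split among $s$ relays roughly when $b\alpha^s\geq1$. The optimal uplink cost is thus a staircase, with jumps at $\alpha=b^{-1/2},b^{-1/3},\dots$

*Related work:* The closest work is [2]. Its scheme with relays matches the base stations of a client to distinct relays, and it names level-dependent costs as an open direction. Later works [4]–[6] treat one intermediate layer with keys from a trusted dealer. Within the collusion ranges they identify, both hops meet their cut-set bounds simultaneously. Exact costs without a dealer are known for fully connected parties [7], [8]. In secure network coding, cut-set bounds need not be tight [9], and finding the capacity is as hard as multiple unicast [10]. To our knowledge, a trade-off of the present form has not appeared before.

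Our converse iterates the pinning idea of Montanari [11] and Raghavendra and Tan [12], and ends with Shearer's averaging argument [13]. Similar exponents arise from random sampling in the Katz–Trevisan bound [14]. Our scheme combines coset coding [15], pairwise masks [1], and random committees in the spirit of [16], [17].

*Contributions:* We determine the asymptotically optimal uplink cost on every step of the staircase, under full and partial collusion. The main technical result is that short relay messages force locality. In any correct scheme, almost all of a typical client's gradient can be decoded from suitably masked observations of $s$ relays at a time. A linear scheme with perfect privacy matches the resulting bound.

*Outline:* Section II collects tools. Section III gives the model and the main theorem. Section IV proves the lower bound, Section V presents the scheme, and Section VI concludes. Two proofs are in the Appendix.

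## II. Preliminaries

*Notation:* We write $[n]=\{1,\dots,n\}$ and $Y_{\mathcal A}=(Y_m)_{m\in\mathcal A}$. Random variables have finite alphabets, and entropies are in base $q$. We use two consequences of the chain rule:
$$\mathrm I(A;B\mid V)\le \mathrm I(A;B\mid V,C)\quad\text{if }\mathrm I(A;C\mid V)=0,\tag{1}$$
$$\mathrm I(A;B\mid V,C)\le \mathrm I(A;B\mid V)\quad\text{if }\mathrm I(B;C\mid A,V)=0.\tag{2}$$

*Layouts:* A *layout* $\Gamma$ is a $D$-regular bipartite graph, $D\geq2$, between $b$ base stations and $b$ *slots*. The slots adjacent to base station $u$ form the set $\Gamma(u)$. The second singular value of the biadjacency matrix is denoted by $\lambda D$.

A sequence of layouts is *expanding* if $\lambda\to0$ and the girth tends to infinity. Counting vertices in a ball then gives $D=b^{o(1)}$. The trace bound $\lambda^2\geq\frac{b-D}{D(b-1)}$ gives $D\to\infty$. Such sequences exist: for each prime $p\equiv1\pmod4$, there are $(p+1)$-regular bipartite graphs of arbitrarily large girth with $\lambda\le2\sqrt p/(p+1)$ [18].

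*Polymatroids:* A polymatroid is a monotone submodular set function $\rho$ with $\rho(\emptyset)=0$. We put $\rho(\mathcal A\mid\mathcal B)=\rho(\mathcal A\cup\mathcal B)-\rho(\mathcal B)$. The following result is proved in Appendix A.

**Proposition 1 (Higher-Order Pinning).** *Let $\rho$ be a polymatroid with elements $R_{j,a}$, $j\in[k]$, $a\in[t]$, each of rank at most $A$. Let $s\geq0$. Suppose that sets $S_{\mathbf a}$, $\mathbf a\in[t]^k$, satisfy*
$$\rho\big(S_{\mathbf a}\mid\{R_{j,a_j}:j\notin\mathcal I\}\big)\le\eta\quad\text{for all }\mathcal I\subseteq[k],\ |\mathcal I|\le s.\tag{3}$$
*Put $R_{<\mathbf a}=\{R_{j,a}:j\in[k],\ a<a_j\}$. Then, for uniform $\mathbf a$,*
$$\mathbb E\,\rho(S_{\mathbf a}\mid R_{<\mathbf a})\le\binom{k}{s+1}\frac{A}{t^s}+2^k\eta .$$

## III. Wireless System Architecture With Relays

Fix a layout $\Gamma$ and $r\geq3Db^2$ relays, each with a link to the federator. A *placement* is an injection $\pi:[b]\to[r]$ from slots to relays. A *cell* with placement $\pi$ has its own $n_0\geq1$ clients and its own $b$ base stations. Each of these clients is connected to all $b$ base stations, and base station $u$ is wired to the relays $\pi(\Gamma(u))$. The network $\mathcal N_M$ contains $M$ cells for every placement.

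Client $i$ holds a gradient $\mathbf g_i\in\mathbb F_q^d$. Messages of fixed lengths travel from clients to base stations, then to relays, and then to the federator, who must recover $\sum_i\mathbf g_i$ without error. Encoders are arbitrary and may depend on the whole network. Clients and base stations have independent local randomness. Relays and the federator may share further independent randomness, although our scheme uses none.

*Adversary Model:* All parties are honest but curious. Under *full collusion*, a coalition contains the federator and up to $z_{\rm UE}$ clients, $z_{\rm BS}$ base stations and $z_{\rm R}$ relays. Under *partial collusion*, the clients join either the base stations, or the relays and the federator, as in [2]. We assume that $z_{\rm UE}\geq n_0-1$, that $z_{\rm BS},z_{\rm R}<b$, and that none of these numbers depends on $M$. We write $\beta=z_{\rm BS}/b$ and $\delta=z_{\rm R}/b$.

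*Privacy Measure:* Let $\mathcal O$ be the view of a coalition. Let $\mathcal G^{\mathcal C}$ and $\mathcal G^{\mathcal H}$ be the gradients of the colluding and the honest clients, and let $\mathbf g^\Sigma$ be the sum of the latter. For every coalition and every distribution of the gradients, we require
$$\mathrm I(\mathcal O;\mathcal G^{\mathcal H}\mid\mathbf g^\Sigma,\mathcal G^{\mathcal C})=0.\tag{4}$$

*Communication Cost:* A scheme has *uplink cost* $U$ if the clients send at most $Ud$ symbols each on average. It has *relay load* $\alpha$ if each relay sends at most $\alpha d$ symbols. Let $U^*(\alpha)$ be the infimum of all $U$ such that, for all large $M$, a private scheme with these costs exists on $\mathcal N_M$ for some $d$.

**Theorem 1 (Optimal Trade-Off).** *Take an expanding sequence of layouts along which $\beta\to\beta_0<1$ and $\delta\to\delta_0<1$. Let $s\geq1$ be an integer and let $\frac1{s+1}<\gamma<\frac1s$. Then*
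$$\lim U^*(b^{-\gamma})=\begin{cases}\dfrac1{(1-\beta_0)(1-\delta_0^s)}&\text{under full collusion,}\\[2ex]\dfrac1{\min\{1-\beta_0,\ 1-\delta_0^s\}}&\text{under partial collusion.}\end{cases}$$

The proof is completed in Section V-B. For $\beta_0=0$ and $\delta_0=0.9$, the first steps are as follows.

| Exponent $\gamma$ | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ | $(\frac15,\frac14)$ |
|---|---|---|---|---|
| Optimal uplink cost | 10 | 5.26 | 3.69 | 2.91 |
| Uplink term of [2, Thm. 7] | 1 | 1 | 1 | 1 |

**Remark 1 (Failure of the Worst-Client Principle).** Suppose that a single client must deliver its gradient, hidden from the colluding base stations and relays. By (11) below, at least
$$d=\left\lceil b\left(1-\beta-\lambda^2/(1-\delta)^2\right)\right\rceil$$
of its base stations are honest and have an honest relay. The client sends one symbol to each base station, using a ramp sharing that is private against $b-d$ shares [19]. Each base station splits its symbol additively among its $D$ relays, which forward everything.

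This gives $U\to1/(1-\beta_0)$ and $\alpha=b^{-1+o(1)}$. By Theorem 1, aggregation multiplies the uplink cost by $1/(1-\delta_0)$, even if the relay load is raised to $b^{-0.51}$. This factor is unbounded as $\delta_0\to1$. Moreover, if $\delta_0>0$, matching the single-client uplink cost requires $\alpha\geq b^{-o(1)}$.

## IV. Lower Bound on the Communication Cost

**Theorem 2 (Lower Bound).** *Let $s\geq1$ and let $\Gamma$ have girth greater than $4s+4$. Put*
$$\varepsilon=4D^{3(s+1)^2}\alpha\,b^{1/(s+1)},\qquad\kappa=\binom{z_{\rm R}}s\Big/\binom bs .$$
*Under full collusion,*
$$U^*(\alpha)\geq\frac{1-\varepsilon}{(1-\beta)(1-\kappa)}.$$
*The bound holds even if the federator never colludes.*

For intuition, consider a linear scheme. Each relay contributes to the output through a subspace of dimension at most $\alpha d$. Splitting a symbol among $s+1$ relays needs a vector common to their subspaces. Modulo the span of about $t$ random relays, such an intersection typically has dimension $O(\alpha d/t^s)$. Over $b$ base stations, these splits therefore carry about $(t+b/t^s)\alpha d$ symbols at most. This suggests the choice $t\approx b^{1/(s+1)}$. The proof below does not assume linearity.

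### A. Observing Few Relays at a Time

Fix a scheme on $\mathcal N_M$, and let the gradients be independent and uniform. We may assume that $U\le1/((1-\beta)(1-\kappa))$. In this section and Appendix B, $o(d)$ means $d$ times a quantity that vanishes as $M\to\infty$, uniformly in $d$ and in the scheme.

Fix the randomness of the relays and the federator. In each cell, also fix the gradients and randomness of all clients except one with the smallest upload. Correctness is preserved.

A cell is now described by a gradient $\mathbf g$, the uplink messages $X=(X_u)_{u\in[b]}$, and the local randomness $K=(K_u)_{u\in[b]}$ of its base stations. We call $K_u$ a *key*. Let $W_m$ be what the cell sends to relay $m$, and let $Y_m$ be the message of relay $m$ to the federator.

Apply (4) to a coalition containing the fixed clients of the cell. Since other honest clients exist, $\mathbf g$ is independent of $(\mathbf g^\Sigma,\mathcal G^{\mathcal C})$. Hence
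$$\mathrm I(\mathbf g;X_{\mathcal B},W_{\mathcal R})=0\quad\text{for }|\mathcal B|\le z_{\rm BS},\ |\mathcal R|\le z_{\rm R}.\tag{5}$$

For each placement $\pi$, *mark* one of its $M$ cells uniformly at random. Information measures are always computed with such auxiliary choices fixed, and $\mathbb E$ averages over the choices. The following *sources* are independent and determine all messages:

- the triple $\Omega_\pi=(\mathbf g,X,K)$ of each marked cell;
- the pair $(\mathbf g,X)$ of each unmarked cell;
- each key of each unmarked cell.

For a set $\mathcal S$ of sources, $\overline{\mathcal S}$ denotes all other sources. Let $\mathcal Z_\pi$ be the keys of the unmarked cells with placement $\pi$. For a set $\mathcal I$ of slots with $1\le|\mathcal I|\le s$, define
$$O_{\pi,\mathcal I}=\Big(Y_{\pi(\mathcal I)},\ \overline{\{\Omega_\pi\}\cup\mathcal Z_\pi}\Big).$$
This is an observation of the relays $\pi(\mathcal I)$ in which $\mathcal Z_\pi$ acts as noise. Its conditional law given $\Omega_\pi$ depends only on the messages $W_{\pi(\mathcal I)}$ of the marked cell.

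Let $Q_{\pi,\mathcal I}$ consist of $N=\lceil\sqrt M\rceil$ samples from this conditional law, each drawn with fresh randomness. Put $Q_\pi=(Q_{\pi,\mathcal I})_{\mathcal I}$. From now on, $\mathbf g$ and $X$ refer to the marked cell of $\pi$.

**Lemma 1.** *For all $\pi$ and $\mathcal I$,*
$$\mathbb E\,\mathrm I(\Omega_\pi;Q_\pi\mid X)=o(d)\qquad\text{and}\qquad\mathbb E\,\mathrm I(\Omega_\pi;O_{\pi,\mathcal I}\mid Q_\pi)=o(d).$$

*Proof.* Condition on the uplink messages of all cells and on the keys of all cells with other placements. The key tuples of the $M$ cells with placement $\pi$ are independent. Their mutual informations with $Y_{\pi(\mathcal I)}$ therefore sum to at most $\mathrm H(Y_{\pi(\mathcal I)})\le s\alpha d$. Averaging over the mark gives
$$\mathbb E\,\mathrm I(\Omega_\pi;O_{\pi,\mathcal I}\mid X)\le s\alpha d/M .$$
There are at most $b^sN$ samples in $Q_\pi$, and they are independent given $\Omega_\pi$. The first claim follows from (2), since $N/M\to0$.

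Next, $O_{\pi,\mathcal I}$ is one more conditionally independent sample. By (2), successive samples add non-increasing amounts of information. Thus
$$\mathrm I(\Omega_\pi;O_{\pi,\mathcal I}\mid Q_\pi)\le\frac{\mathrm I(\Omega_\pi;Q_{\pi,\mathcal I})}N\le\frac{\mathrm H(X)+\mathrm I(\Omega_\pi;Q_\pi\mid X)}N .$$
There are at most $r^b$ placements, so $\mathbb E\,\mathrm H(X)\le r^bUd$. The second claim follows. ∎

The first claim says that the samples reveal almost nothing about the cell's own keys beyond $X$. Nevertheless, they nearly determine its gradient.

**Proposition 2 (Locality).** *Under the assumptions of Theorem 2, for a uniformly random placement $\pi$,*
$$\mathbb E\,\mathrm H(\mathbf g\mid Q_\pi)\le\varepsilon d+o(d).$$

The proof, in Appendix B, does not use privacy.

### B. Proof of Theorem 2

Fix $\pi$ and the marks, and drop the index $\pi$ from $\Omega$ and $Q$. Let $\nu$ be the length of $X$. Let $\mathcal B$ be the $z_{\rm BS}$ base stations with the longest messages $X_u$, so that $\mathrm H(X\mid X_{\mathcal B})\le(1-\beta)\nu$.

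For a set $\mathcal T$ of $z_{\rm R}$ slots, let $Q^{\mathcal T}=(Q_{\mathcal I})_{\mathcal I\subseteq\mathcal T}$. These samples are generated from $W_{\pi(\mathcal T)}$. Hence (5) gives
$$d=\mathrm H(\mathbf g\mid X_{\mathcal B},Q^{\mathcal T})\le\mathrm H(\mathbf g\mid Q)+\mathrm I(\Omega;Q\mid X_{\mathcal B},Q^{\mathcal T}).\tag{6}$$

Order the sets $\mathcal I$ and put $\Delta_{\mathcal I}=\mathrm I(\Omega;Q_{\mathcal I}\mid Q_{<\mathcal I},X_{\mathcal B})$. By the chain rule and (2), the last term in (6) is at most $\sum_{\mathcal I\not\subseteq\mathcal T}\Delta_{\mathcal I}$. Moreover,
$$\sum_{\mathcal I}\Delta_{\mathcal I}=\mathrm I(\Omega;Q\mid X_{\mathcal B})\le(1-\beta)\nu+\mathrm I(\Omega;Q\mid X).\tag{7}$$

A uniform $\mathcal T$ contains each $\mathcal I$ with probability at least $\kappa$. Average (6) over $\mathcal T$, $\pi$ and the marks. Since $\mathbb E\nu\le Ud$, inequality (7), Lemma 1 and Proposition 2 yield
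$$d\le\varepsilon d+(1-\kappa)(1-\beta)Ud+o(d).$$
Letting $M\to\infty$ proves the theorem. ∎

## V. Private Aggregation with Full Collusion

Fix $s\le D$, an integer $h\geq D$ and $\xi\in(0,1)$. Suppose that
$$\sigma:=(1-\beta)(1-\delta^s)-s\lambda>0,\qquad\mu:=b\binom Dsh^{-s}\geq\frac{2^{s+1}D}{\xi^3\sigma^2}.\tag{8}$$

For $\ell\in[h]^r$, define the *committee* $\mathcal M_\ell=\{m\in[r]:\ell_m=1\}$. There are $L=h^r$ committees. A uniformly chosen one contains each relay independently with probability $1/h$. Put
$$d_1=\lceil(1-\xi)L\rceil,\qquad d_2=\lceil(1-\xi)\sigma\mu\rceil,\qquad d=d_1d_2.\tag{9}$$

Grouping symbols into an extension field changes no normalized cost, so we may assume that $q$ is large. Choose Vandermonde vectors $\mathbf p_\ell\in\mathbb F_q^{d_1}$, any $d_1$ of which are independent. For the pairs $(u,\mathcal I)$ with $\mathcal I\subseteq\Gamma(u)$ and $|\mathcal I|=s$, likewise choose $\mathbf v_{u,\mathcal I}\in\mathbb F_q^{d_2}$, any $d_2$ of which are independent.

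A *route* of a cell with placement $\pi$ is a triple $(\ell,u,\mathcal I)$ with $\pi(\mathcal I)\subseteq\mathcal M_\ell$. Every cell has exactly $L\mu$ routes.

*a) Secret Sharing by the Clients:* Client $i$ draws one symbol per route, uniformly subject to
$$\sum_{(\ell,u,\mathcal I)}x^{(i)}_{\ell,u,\mathcal I}\ \mathbf p_\ell\otimes\mathbf v_{u,\mathcal I}=\mathbf g_i .\tag{10}$$
It sends $x^{(i)}_{\ell,u,\mathcal I}$ to base station $u$. Lemma 2 below shows that (10) is solvable.

*b) Splitting by the Base Stations:* For each route, base station $u$ adds the symbols of its clients. It splits the result into $s$ uniformly random summands and sends one to each relay in $\pi(\mathcal I)$.

*c) Mask Distribution:* For each $\ell$ and each pair $m<m'$ in $\mathcal M_\ell$, select $z_{\rm UE}+z_{\rm BS}+1$ cells wired to both relays. In each selected cell, one client draws a uniform mask in $\mathbb F_q^{d_2}$ and sends it through its base stations to $m$ and $m'$.

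*d) Aggregation by the Relays:* For each committee $\mathcal M_\ell$ containing it, relay $m$ forms a vector $\mathbf y_{m,\ell}\in\mathbb F_q^{d_2}$. It multiplies each summand received on a route $(\ell,u,\mathcal I)$ by $\mathbf v_{u,\mathcal I}$ and adds the results over all cells. Each mask of $\mathcal M_\ell$ is added by the smaller of its two relays and subtracted by the larger one. The relay sends these vectors to the federator.

*e) Decoding:* The federator outputs $\sum_\ell\mathbf p_\ell\otimes\sum_{m\in\mathcal M_\ell}\mathbf y_{m,\ell}$. The masks cancel, so by (10) this equals $\sum_i\mathbf g_i$.

### A. Privacy Analysis

Fix a coalition and a cell. Call $(u,\mathcal I)$ *safe* if base station $u$ and at least one relay in $\pi(\mathcal I)$ are honest. Call $\ell$ *good* for the cell if at least $d_2$ routes $(\ell,u,\mathcal I)$ have a safe pair $(u,\mathcal I)$.

**Lemma 2.** *At least $(1-\xi/2)L$ committees are good for the cell.*

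*Proof.* Let $\tau_u$ be the fraction of the relays of $u$ that collude. Its mean over $u$ is some $\bar\tau\le\delta$. The definition of $\lambda$ gives
$$\frac1b\sum_u(\tau_u-\bar\tau)^2\le\lambda^2.\tag{11}$$
For honest $u$, the fraction of unsafe sets $\mathcal I$ is at most $\tau_u^s\le\delta^s+s|\tau_u-\bar\tau|$. By (11) and Cauchy–Schwarz, a fraction at least $\sigma$ of all pairs is safe.

Let $Z$ count the safe routes of a uniform committee. Then $\mathbb EZ\geq\sigma\mu$. Pairs with disjoint slot sets contribute independently to $Z$. For given $(u,\mathcal I)$ and $k\geq1$, at most $\binom skD^{s-k+1}$ pairs $(u',\mathcal I')$ have $|\mathcal I\cap\mathcal I'|=k$. Hence
$$\operatorname{Var}Z\le\mu D\sum_{k=1}^s\binom sk(D/h)^{s-k}\le2^sD\mu .$$
By Chebyshev's inequality and (8),
$$\Pr[Z<d_2]=\Pr[Z<(1-\xi)\sigma\mu]\le\frac{2^sD}{\xi^2\sigma^2\mu}\le\frac\xi2 .\qquad∎$$

**Theorem 3 (Privacy of the Scheme).** *The scheme satisfies (4) under full collusion.*

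*Proof.* Given the gradients, the client symbols, summands and masks are jointly uniform on an affine space. Take honest clients $i\neq i'$ and $\mathbf f\in\mathbb F_q^d$. We construct a translation that replaces $(\mathbf g_i,\mathbf g_{i'})$ by $(\mathbf g_i+\mathbf f,\mathbf g_{i'}-\mathbf f)$ and preserves the coalition's view.

By Lemma 2, at least $d_1$ committees are good for the cells of both clients. Write $\mathbf f=\sum_\ell\mathbf p_\ell\otimes\mathbf f_\ell$ using only these committees. Express each $\mathbf f_\ell$ through the vectors $\mathbf v_{u,\mathcal I}$ of safe routes of client $i$ in committee $\ell$. Add each coefficient to the client's symbol on that route, and to the summand sent to one honest relay of the route. Do the same with $-\mathbf f_\ell$ for client $i'$.

For each $\ell$, this changes $\mathbf y_{m,\ell}$ only at honest relays, and the changes sum to zero. Any two honest relays of $\mathcal M_\ell$ share a mask from a cell with no colluding client or base station. Translating these masks cancels all changes to the vectors $\mathbf y_{m,\ell}$. Nothing seen by the coalition has changed.

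Such moves connect all tuples of honest gradients with the same sum. The law of the view therefore depends only on $\mathbf g^\Sigma$ and $\mathcal G^{\mathcal C}$. ∎

### B. Analysis of Communication Cost

**Theorem 4 (Communication Cost).** *Under (8),*
$$U^*\!\left(\frac1{(1-\xi)h}\right)\le\frac1{(1-\xi)^2\sigma}.$$

*Proof.* A relay belongs to $L/h$ committees and sends $d_2$ symbols for each. Apart from masks, a client sends $L\mu$ symbols. Dividing by $d$ and using (9) gives the two values. The total number of mask symbols does not depend on $M$, so their contribution to the uplink cost vanishes. ∎

Apart from masks, the middle hop carries at most $sd/((1-\xi)^2\sigma)$ symbols per cell, whatever the number of clients in the cell.

*Proof of Theorem 1.* Let $\alpha=b^{-\gamma}$. Since $D=b^{o(1)}$ and $\gamma>\frac1{s+1}$, we have $\varepsilon\to0$ in Theorem 2. Also $\kappa\to\delta_0^s$. This gives the lower bound under full collusion.

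For the upper bound, fix $\xi<\frac12$ and take $h=\lceil2b^\gamma\rceil$. The relay load is at most $b^{-\gamma}$. Since $s\gamma<1$, the quantity $\mu\geq bh^{-s}$ grows polynomially in $b$, so (8) eventually holds. Apply Theorem 4, pass to the limit, and let $\xi\to0$.

Under partial collusion, apply Theorem 2 once with $z_{\rm BS}=0$ and once with $z_{\rm R}=0$. For the scheme, every coalition now leaves a fraction at least $\min\{1-\beta,1-\delta^s\}-s\lambda$ of the pairs safe. With this value as $\sigma$, the rest of Section V is unchanged. ∎

## VI. Conclusion

With colluding relays and no dealer, the hops of a hierarchy cannot in general be optimized separately. The relay load limits the number of relays among which a base station can usefully split a share, and that number determines the uplink cost. For $\gamma>\frac12$, randomness at the base stations gives no asymptotic gain. On every step, random committees are asymptotically optimal among all schemes.

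The converse uses a very large network in which every placement occurs, and we have not tried to minimize its size. It also uses the absence of links between base stations, which the partial-collusion schemes of [2] employ for key aggregation. The effect of such links, the behavior exactly at the jumps, and deeper hierarchies remain open.

## Appendix

### A. Proof of Proposition 1

We use induction on $k$. If $k\le s$, then (3) with $\mathcal I=[k]$ gives $\rho(S_{\mathbf a})\le\eta$. If $s=0$, then (3) gives $\rho(S_{\mathbf a})\le kA+\eta$.

Otherwise, write $\mathbf a=(\mathbf a',a)$ and put $S^*_{\mathbf a'}=\bigcup_aS_{\mathbf a',a}$. The difference
$$\rho(S\mid C)-\rho(S\mid C,R)=\rho(R\mid C)-\rho(R\mid C,S)$$
is monotone in $S$. Therefore
$$\begin{aligned}\rho(S_{\mathbf a}\mid R_{<\mathbf a})\le{}&\rho(S_{\mathbf a}\mid R_{<\mathbf a'},R_{k,\le a})\\&+\big[\rho(S^*_{\mathbf a'}\mid R_{<\mathbf a'},R_{k,<a})-\rho(S^*_{\mathbf a'}\mid R_{<\mathbf a'},R_{k,\le a})\big].\end{aligned}$$

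For fixed $a$, the sets $S_{\mathbf a',a}$ satisfy (3) with parameters $(k-1,s,\eta)$ in the polymatroid $\rho(\cdot\mid R_{k,\le a})$. The first term thus has mean at most $\binom{k-1}{s+1}At^{-s}+2^{k-1}\eta$.

The bracket telescopes over $a$, so its mean is at most $\frac1t\mathbb E\rho(S^*_{\mathbf a'}\mid R_{<\mathbf a'})$. Applying (3) to $\mathcal I\cup\{k\}$ shows that the sets $S^*_{\mathbf a'}$ satisfy (3) with parameters $(k-1,s-1,t\eta)$. Hence the bracket has mean at most $\binom{k-1}sAt^{-s}+2^{k-1}\eta$. Pascal's rule completes the proof. ∎

### B. Proof of Proposition 2

We discard the messages of a few relays and treat selected keys of other cells as noise. We then show that the remaining messages carry little information about the marked cell beyond $Q_\pi$. A key *reaches* a relay if its base station is wired to that relay.

*Step 1: A random configuration.* Let $t=\lceil b^{1/(s+1)}\rceil$. Greedily color the slots with $\chi\le\min\{b,D^{4s+4}\}$ colors, so that distinct slots within distance $4s+4$ have different colors. Number the edges at each slot from $1$ to $D$. Choose the following relays uniformly at random, all distinct:

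- the $b$ relays of the placement $\pi$;
- for each color $c$, lists $P_{c,0},\dots,P_{c,D}$ of $t-1$ relays each, called *pins*;
- for each edge of $\Gamma$, a list of $t-1$ further relays.

This is possible because $r\geq3Db^2$. Independently, draw a uniform $a_e\in[t]$ for each edge $e$. The first $t-a_e$ relays in the list of $e$ are its *witnesses*.

For a slot $j$ of color $c$, put $\mathcal A_j=\{\pi(j)\}\cup P_{c,0}$. For the $k$-th edge $e$ at $j$, let $\mathcal A_e$ be the following list of $t$ relays: the first $a_e-1$ pins of $P_{c,k}$, then $\pi(j)$, then the witnesses of $e$.

For a base station $u$ of the layout, define $\mathcal K_u$ as follows. It contains the key of every base station of an unmarked cell whose relays consist of one element of $\mathcal A_j\cup\mathcal A_{(u,j)}$ for each $j\in\Gamma(u)$. Put
$$\mathcal K=\bigcup_u\mathcal K_u,\qquad\Omega=\Omega_\pi,\qquad Q=Q_\pi,\qquad F=\overline{\{\Omega\}\cup\mathcal K}.$$

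*Step 2: Reduction to local terms.* Let $Y_{\rm w}$ be the messages of all witnesses. The pair $(Y_{\rm w},F)$ is independent of $(\Omega,Q)$. A relay that is not a pin, a witness or in the image of $\pi$ sends a function of $F$. Also, $F$ contains all other gradients that were not fixed.

By correctness, $\mathbf g$ is thus determined by $F$, $Y_{\rm w}$, $Y_{\pi([b])}$ and the messages of the pins. Therefore
$$\mathrm H(\mathbf g\mid Q)\le\chi(D+1)(t-1)\alpha d+\sum_{j=1}^b\mathrm I\big(\Omega;Y_{\pi(j)}\mid Y_{\pi([j-1])},Y_{\rm w},Q,F\big).\tag{12}$$

Fix $j$. Its ball of radius $2s+2$ in $\Gamma$ is a tree, which we root at $j$. The slots of this ball have distinct colors. Among the base stations of the ball, the following facts hold:

- the sets $\mathcal K_u$ are pairwise disjoint;
- $\mathcal K_u$ reaches $\pi(j')$ only if $j'\in\Gamma(u)$;
- for $e=(u,j')$, only $\mathcal K_u$ reaches the relays in $\mathcal A_e\setminus\{\pi(j')\}$.

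The second fact holds for all $u$ in the layout. Likewise, a witness of an edge at $u$ is reached by no $\mathcal K_{u'}$ with $u'\ne u$.

Let $\mathcal J$ be the slots at depth at most $2s$, so that $|\mathcal J|\le D^{2s}$. Call a base station *inner* if its depth is at most $2s-1$, and *outer* if its depth is $2s+1$. Let $\mathcal K^{\rm in}$ and $\Phi$ be the unions of $\mathcal K_u$ over the inner and the outer base stations, respectively. Let $V$ consist of the messages $Y_{\pi(j')}$ with $j'\in\mathcal J$ and $j'<j$, together with the messages of the witnesses of edges at inner base stations.

Given $\overline{\mathcal K^{\rm in}}$, all parts of $(Y_{\pi([j-1])},Y_{\rm w})$ outside $V$ are known. Hence the $j$-th term in (12) is at most
$$\mathrm H(Y_{\pi(j)}\mid V,Q,F)-\mathrm H\big(Y_{\pi(j)}\mid V,\overline{\mathcal K^{\rm in}}\big).$$
The keys in $\mathcal K\setminus(\mathcal K^{\rm in}\cup\Phi)$ do not affect $(Y_{\pi(j)},V)$. This difference therefore equals $T_1+T_2$, where
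$$T_1=\mathrm I(\Omega;Y_{\pi(j)}\mid V,Q,F),\qquad T_2=\mathrm I\big(\Phi;Y_{\pi(j)}\mid V,\overline{\mathcal K^{\rm in}\cup\Phi}\big).$$

*Step 3: The marked cell is nearly invisible locally.* Fix the marks, the values of $\pi$ outside $\mathcal J$, and the disjoint sets $\mathcal A_{j'}$ for $j'\in\mathcal J$. List each set in increasing order as $m_{j',1},\dots,m_{j',t}$. For $\mathbf a\in[t]^{\mathcal J}$, let $\pi_{\mathbf a}$ send $j'\in\mathcal J$ to $m_{j',a_{j'}}$ and agree with $\pi$ elsewhere. By symmetry, $\pi=\pi_{\mathbf a}$ for a uniform $\mathbf a$.

Put $\mathcal Z=\bigcup_{\mathbf a}\mathcal Z_{\pi_{\mathbf a}}$. Then $\mathcal Z\subseteq\mathcal K$, and $\mathcal Z$ reaches no witness. Revealing $\mathcal K\setminus\mathcal Z$ and using (1) gives
$$T_1\le\mathrm I\big(\Omega;Y_{\pi(\mathcal J)}\mid Q,\overline{\{\Omega\}\cup\mathcal Z}\big).\tag{13}$$

Add an independent uniform pad $R_{j',a}$ to each message $Y_{m_{j',a}}$, and call the padded tuple $\tilde Y$. Let $\mathcal E$ consist of the pads and the sources $\Omega_{\pi_{\mathbf a}}$. Let $C$ consist of all $Q_{\pi_{\mathbf a}}$ and all sources outside $\mathcal E\cup\mathcal Z$. The elements of $\mathcal E$ are independent given $C$. By (1), the function
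$$\rho(\mathcal S)=\mathrm I(\mathcal S;\tilde Y\mid\mathcal E\setminus\mathcal S,\,C),\qquad\mathcal S\subseteq\mathcal E,$$
has nonnegative, diminishing increments, so it is a polymatroid. Each pad has rank at most $\alpha d$.

An unknown pad erases its message. Thus, if $\mathcal S$ is a set of pads and $\mathcal V$ is the set of relays $m_{j',a}$ with $R_{j',a}\notin\mathcal S$, then
$$\rho(\Omega_{\pi_{\mathbf a}}\mid\mathcal S)=\mathrm I\big(\Omega_{\pi_{\mathbf a}};Y_{\mathcal V}\mid Q_{\pi_{\mathbf a}},\overline{\{\Omega_{\pi_{\mathbf a}}\}\cup\mathcal Z}\big).\tag{14}$$

To verify (3), take $\mathcal S=\{R_{j',a_{j'}}:j'\in\mathcal J\setminus\mathcal I\}$ with $\mathcal I\subseteq\mathcal J$ and $|\mathcal I|\le s$. Revealing $\mathcal Z\setminus\mathcal Z_{\pi_{\mathbf a}}$ determines all of $Y_{\mathcal V}$ except $Y_{\pi_{\mathbf a}(\mathcal I)}$. By (1), the quantity (14) is zero if $\mathcal I=\emptyset$. Otherwise it is at most
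$$\mathrm I(\Omega_{\pi_{\mathbf a}};O_{\pi_{\mathbf a},\mathcal I}\mid Q_{\pi_{\mathbf a}}).$$
Let $\eta$ be the sum of these bounds over all placements and all $\mathcal I$. The number of terms does not depend on $M$, so Lemma 1 gives $\mathbb E\eta=o(d)$.

By (14), the right side of (13) is $\rho(\Omega_{\pi_{\mathbf a}}\mid\{R_{j',a}:a\neq a_{j'}\})$. This is at most $\rho(\Omega_{\pi_{\mathbf a}}\mid R_{<\mathbf a})$. Proposition 1 now yields
$$\mathbb ET_1\le D^{2s(s+1)}\alpha d\,t^{-s}+o(d).\tag{15}$$

*Step 4: Distant keys have little influence.* Let $u$ be a base station in the ball, with parent slot $j(u)$. Let $\mathcal K^u$ be the union of $\mathcal K_{u'}$ over $u$ and its descendants, and put $\Phi^u=\Phi\cap\mathcal K^u$. Let $V^u$ be the part of $V$ that comes from slots below $u$ and from witnesses of edges at $u$ or at its descendant base stations. Define
$$\theta(u)=\mathrm I\big(\Phi^u;Y_{\pi(j(u))}\mid V^u,\overline{\mathcal K^u}\big).$$

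Extend this notation by unions to a set $\mathcal U$ of base stations of equal depth. Then
$$\mathrm I\big(\Phi^{\mathcal U};Y_{\pi(j(\mathcal U))}\mid V^{\mathcal U},\overline{\mathcal K^{\mathcal U}}\big)\le\sum_{u\in\mathcal U}\theta(u).\tag{16}$$
Indeed, given $\overline{\mathcal K^{\mathcal U}}$, each $V^u$ is a function of $\mathcal K^u$. The sets $\mathcal K^u$ therefore remain independent after conditioning on $V^{\mathcal U}$. Expand the left side by the chain rule. In the term for $u$, use (1) to reveal all $\mathcal K^{u'}$ with $u'\in\mathcal U\setminus\{u\}$. The result is $\theta(u)$.

For outer $u$, we have $\theta(u)\le\alpha d$. Now let $u$ be inner, let $e=(u,j(u))$, and write $\mathcal A_e=(m_1,\dots,m_t)$. Let $V^\circ$ be $V^u$ without the messages of the witnesses of $e$. Then
$$\theta(u)=\mathrm I\big(\Phi^u;Y_{m_{a_e}}\mid Y_{m_{a_e+1}},\dots,Y_{m_t},V^\circ,\overline{\mathcal K^u}\big).$$

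Apart from the marks, the sets defining $\mathcal K^u$, $\Phi^u$ and $V^\circ$ depend only on the following data:

- the list $(m_1,\dots,m_t)$;
- the pins $P_{c,0}$ for the color $c$ of $j(u)$;
- the choices made for the slots below $u$ and their edges.

All relays were drawn uniformly without repetition, and the slots in the ball have distinct colors. Hence these data are jointly independent of $a_e$. Averaging over $a_e$ and applying the chain rule gives
$$\mathbb E\theta(u)=\frac1t\,\mathbb E\,\mathrm I\big(\Phi^u;Y_{\mathcal A_e}\mid V^\circ,\overline{\mathcal K^u}\big).\tag{17}$$

Let $\mathcal U$ be the grandchildren of $u$. There are fewer than $D^2$ of them, $\Phi^{\mathcal U}=\Phi^u$, and $V^{\mathcal U}$ is part of $V^\circ$. Given $\overline{\mathcal K^u}$, the pair $(Y_{\mathcal A_e},V^\circ)$ is a function of $(\mathcal K_u,Y_{\pi(j(\mathcal U))},V^{\mathcal U})$. Also, $\mathcal K_u$ is independent of $(\Phi^u,V^{\mathcal U},\overline{\mathcal K^u})$. The mutual information in (17) is therefore at most
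$$\mathrm I\big(\Phi^u;\mathcal K_u,Y_{\pi(j(\mathcal U))}\mid V^{\mathcal U},\overline{\mathcal K^u}\big)=\mathrm I\big(\Phi^{\mathcal U};Y_{\pi(j(\mathcal U))}\mid V^{\mathcal U},\overline{\mathcal K^{\mathcal U}}\big).$$
With (16), this gives $\mathbb E\theta(u)\le\frac1t\sum_{u'\in\mathcal U}\mathbb E\theta(u')$.

There are $s$ levels of inner base stations. Since $T_2$ is the left side of (16) for the $D$ neighbors of the root, we obtain
$$\mathbb ET_2\le D^{2s+1}\alpha d\,t^{-s}.\tag{18}$$

*Step 5: Summation.* Insert (15) and (18) into (12). Both $t-1$ and $bt^{-s}$ are at most $b^{1/(s+1)}$. Hence
$$\mathbb E\,\mathrm H(\mathbf g\mid Q)\le\big(2D^{4s+5}+D^{2s(s+1)}+D^{2s+1}\big)\,b^{1/(s+1)}\alpha d+o(d)\le\varepsilon d+o(d).\qquad∎$$
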